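# The Space Complexity of PAC Reinforcement Learning with Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Markov Decision Process of any size whose optimal Q-function lies in a known class $F$, we determine, up to polynomials, the memory needed to act near optimally on all but finitely many timesteps. It is the star number of $F$ plus its metric entropy. The upper bound comes from a new algorithm, Ledger Q-learning, which follows one trajectory and assumes nothing about the dynamics. The lower bound applies to every learner, provided the outputs of $F$ may be shifted and clipped by known amounts. In that setting the same algorithm has polynomial sample complexity whenever any algorithm does, so polynomial space and polynomial experience never conflict. In contrast with the tabular case, PAC learning cannot always be made model free. For a class with $3K$ parameters, $\mathrm{poly}(K)$ mistakes suffice, yet every learner needs $\Omega(2^K)$ bits.

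## 1. Introduction

A reinforcement-learning (RL) agent must discover how to act well in an environment while living in it. When the environment is too large for a lookup table, the usual remedy is *generalization*: the agent is given a class $F$ of functions that should contain the optimal Q-function. This paper studies discounted Markov Decision Processes (MDPs) about which nothing else is known.

Strehl et al. (2006) judge an RL algorithm by its space, its computation, and its *sample complexity*, the number of timesteps on which it is not near optimal. Their Delayed Q-learning has polynomial sample complexity (it is *PAC-MDP*) with memory proportional to a Q-table. They name the extension to generalization as the more important of their two open problems. In their terminology, an algorithm is model free if its memory is too small to hold the MDP. When state-action pairs are described by $\ell$-bit strings, even a Q-table is exponentially large, so we adapt the definition.

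**Definition 1** *A learning algorithm is* **model free** *if its space complexity is polynomial in $\ell$ and in the accuracy, confidence and horizon parameters $1/\epsilon$, $1/\delta$ and $1/(1-\gamma)$.*

Later work on generalization has mostly counted samples. To our knowledge, it has not determined whether a PAC-MDP learner can always be made model free, or which property of $F$ governs memory. We show that the first answer is no, and that the governing property is the *star number*, a parameter from active learning. For classes closed under known shifts and clipping, a learnable class has a model-free PAC-MDP learner exactly when its star number is polynomial. One algorithm serves for all such classes.

The reason is that a learner must store more than a value function. With finite memory, it must eventually stop testing the predictions it has confirmed, or noise will mislead it again and again. It must also keep testing the rest. Delayed Q-learning records this distinction in one `LEARN` flag per table entry. The star number measures how many independent flags a general class needs.

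## 2. Definitions and Notation

An MDP $M=\langle S,A,T,R,\gamma\rangle$ has countable state and action sets, rewards in $[0,1]$ with means $R(s,a)$, and a discount factor $\gamma\in[0,1)$. Put $H:=1/(1-\gamma)$, so that the optimal value functions $V^*$ and $Q^*$ lie in $[0,H]$.

Each pair $(s,a)$ has a *description* $x(s,a)$ in a set $X$ of $\ell$-bit strings. The agent sees its current state and the descriptions of the actions there. Pairs with equal descriptions may have unrelated rewards and transitions. Let $F$ be a nonempty class of functions $X\to[0,H]$. We call $M$ *realizable by $F$ within $\alpha$* if some $f\in F$ satisfies $|Q^*(s,a)-f(x(s,a))|\le\alpha$ for all $(s,a)$. When $\alpha=0$ we simply say *realizable*.

**Definition 2** *A sequence $(x_1,f_1),\dots,(x_n,f_n)$ in $X\times F$ is*

- *an* **upper $\alpha$-star** *if $f_i(x_i)\ge f_j(x_i)+\alpha$ for all $j\ne i$;*
- *a* **lower $\alpha$-star** *if $f_i(x_i)\le f_j(x_i)-\alpha$ for all $j\ne i$;*
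- *an* **$\alpha$-ladder** *if $f_i(x_i)\ge f_j(x_i)+\alpha$ for all $j>i$.*

*Their greatest lengths are $k^+_\alpha$, $k^-_\alpha$ and $d_\alpha$. The* **star number** *is $k_\alpha:=\max\{k^+_\alpha,k^-_\alpha\}$. We write $N_\alpha$ for the largest size of a subset of $F$ whose pairwise sup-norm distances exceed $\alpha$.*

Note that $k^+_\alpha\le d_\alpha$. The quantity $\log N_\alpha$ is the metric entropy of $F$.

The *clipped class* $\bar F$ has descriptions $(x,c,\mathrm{lo},\mathrm{hi})$, with $|c|\le H$ and $0\le\mathrm{lo}\le\mathrm{hi}\le H$, at which $f$ takes the value
$$\min\{\max\{f(x)+c,\ \mathrm{lo}\},\ \mathrm{hi}\}.$$
Thus each action may come with a known offset and known bounds. These transformations are nondecreasing and 1-Lipschitz, and they include the identity. Hence $F$ and $\bar F$ have the same parameters in Definition 2.

We will use the following fact twice.

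**Fact 1** *If every vertex of a directed graph on $n$ vertices points to at most $D-1$ others, then some $n/(2D-1)$ or more vertices have no edges among them.*

Indeed, every subgraph has a vertex with at most $2D-2$ neighbors, so the graph can be colored with $2D-1$ colors.

## 3. Learning Efficiently

The learner is given $F$, $\gamma$ and $\epsilon,\delta\in(0,1)$. It follows one infinite trajectory from an arbitrary state. A *$b$-bit learner* has a memory $\sigma_t\in\{0,1\}^b$. Using fresh coin tosses, it chooses $a_t$ from $(\sigma_t,s_t)$, and then $\sigma_{t+1}$ from $(\sigma_t,s_t,a_t,r_t)$. It has a *clock* if these two rules may also depend on $t$. Learners have no clock unless we say so.

Let $V^{\mathcal A_t}(s_t)$ be the learner's expected discounted return from time $t$, given the history up to $s_t$, including earlier coin tosses. Following Kakade (2003), timestep $t$ is a *mistake* if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$. The sample complexity is the total number of mistakes.

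For asymptotic statements, fix classes $F_\ell$ of $[0,1]$-valued functions on $\ell$-bit descriptions. A learner for this family must handle every MDP realizable by the clipped version of $H\cdot F_\ell$. It is **convergent** if it makes finitely many mistakes with probability at least $1-\delta$. It is **PAC-MDP** if, with that probability, the number of mistakes is polynomial in $\ell$, $1/\epsilon$, $1/\delta$ and $H$. A parameter such as $k_\alpha(F_\ell)$ is *polynomial* if it is bounded by a polynomial in $\ell$ and $1/\alpha$.

## 4. Ledger Q-learning

The algorithm works with a finite set $G\subseteq F$ of hypotheses, which may be exponentially large. It stores nothing for individual hypotheses. Its knowledge is held in two short lists that we call ledgers.

A *ledger of depth $p$* holds entries in order of arrival. Each entry determines a function $e:G\to\mathbb R$. On insertion, the entry receives an independent random *level* $j\in\{0,\dots,J\}$, with $\Pr(j\ge i)=2^{-i}$ for $i\le J$. The entry *covers* $g$ if
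$$e(g)>-j\mu .$$
The parameters $J$ and $\mu$ are set below. Entries are ranked by level, higher first, with ties going to the older entry. An entry is kept only while it is among the $p$ best-ranked entries covering some $g$.

Insertions never improve the rank of an existing entry. So for every $g$, the ledger holds the $p$ best entries ever inserted that cover $g$, or all of them if there are fewer than $p$.

### 4.1. Initialization of the Algorithm

Set $\alpha:=\epsilon/(48H^2)$. Let $G$ be a maximal subset of $F$ with pairwise distances above $\alpha$, and let $N:=|G|\le N_\alpha$. In the algorithm and its analysis, star and ladder numbers are those of $G$. They are at most $N$, and at most those of $F$. Define
$$\theta:=19\alpha H,\qquad \eta:=\frac{\alpha}{8H^2},\qquad \rho:=\frac{\delta\epsilon}{96H^2N^2},\qquad B:=\Big\lceil\log_2\frac N\rho\Big\rceil,$$
$$m:=\Big\lceil\frac{17Bk^+_\alpha H^2}{\alpha^2}\Big\rceil,\qquad J:=\Big\lceil\log_2\frac{mN}\rho\Big\rceil,\qquad \mu:=\frac\alpha J .$$

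Both ledgers start empty.

- The *constraint ledger* has depth 1. Its entries are pairs $(x,u)$, with $e(f)=f(x)-u+\alpha$.
- The *sample ledger* has depth $m$. Its entries are triples $(x,u,y)$, with $e(g)=u-g(x)-\theta$.

A hypothesis is *feasible* if no constraint covers it. The estimate $Q(x)$ is the largest value at $x$ of a feasible hypothesis, rounded down to a multiple of $\alpha$. It is $0$ if none is feasible. Put $V(s):=\max_aQ(x(s,a))$. The agent acts greedily, breaking ties by a fixed rule.

### 4.2. The Update Rule

The *sample* at time $t$ is
$$x_t:=x(s_t,a_t),\qquad u_t:=Q(x_t),\qquad y_t:=\bar r_t+\gamma V(s_{t+1}),$$
where $\bar r_t$ is the reward rounded up to a multiple of $\alpha$.

An *attempted update* processes a batch of $m$ samples $(x_i,u_i,y_i)$ in order of arrival. Every $f\in G$ starts with *weight* $w(f)=1/N$ and *credit* $1$. It is *live* while its credit is at least $\rho$. For $i=1,\dots,m$, the following steps are performed.

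1. If, for some $h\le m$, no live $f$ has $f(x_h)>u_h-2\alpha$, stop. The attempt *succeeds* and returns the constraint $(x_h,u_h)$.
2. Let $W_i$ be the set of live $f$ with $f(x_i)>u_i-3\alpha$. While their total weight $w(W_i)$ is below 1, double all their weights.
3. Put $z_i:=u_i-y_i-9\alpha$. Multiply the weight and the credit of every $f\in W_i$ by $1-\eta z_i/w(W_i)$, rounded down to a multiple of $1/(4m)$.

If Step 1 never stops it, the attempt *fails*. Since $|z_i|\le2H$, every multiplier is at least $1/2$.

### 4.3. Maintenance of the `LEARN` Flags

There is one flag for each $g\in G$, but the flags are not stored. By definition, $\texttt{LEARN}(g)$ is true when fewer than $m$ entries of the sample ledger cover $g$. When the $m$th such entry arrives, the flag turns false, and an update is attempted on those $m$ entries, the *batch of $g$*.

A successful update empties the sample ledger, which makes every flag true again. An *epoch* is a period between successful updates. The estimate $Q$ is constant during an epoch.

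### 4.4. Implementation of Ledger Q-learning

**Algorithm 1** Ledger Q-learning

```
for t = 1, 2, 3, ... do
    act greedily and form the sample (x, u, y)
    if u − g(x) > θ for some g with LEARN(g) = true then
        insert (x, u, y) into the sample ledger
        for each g whose flag has just turned false do
            attempt an update on the batch of g
            if it succeeds then
                insert its constraint into the constraint ledger
                empty the sample ledger and leave the inner loop
    if a ledger holds more than 8 m J k_μ entries then
        declare overflow and never change the ledgers again
```

### 4.5. Discussion

In an attempted update, the hypotheses that support a prediction $u_i$ share one bet that it is not too high. A hypothesis close to $Q^*$ does not lose in expectation, because the target $y_i$ is optimistic. This argument does not require the Bellman backup of $Q$ to belong to $F$.

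Inaccurate predictions may be arbitrarily rare, so they must be tested apart from the accurate ones. The learner does not know which they are. It therefore collects, for every $g$, the samples that would be inaccurate if $g$ were the truth. The ledger lets these exponentially many batches share their entries. The random levels create the margins needed to bound the number of entries by a star number.

## 5. Analysis

Our main result is proved in Section 5.4.

**Theorem 1** *For every family $(F_\ell)$:*

*(a) A convergent model-free learner exists if and only if $k_\alpha$ and $\log N_\alpha$ are polynomial.*

*(b) If a convergent model-free learner exists and a PAC-MDP learner exists, then Ledger Q-learning is both model free and PAC-MDP.*

*(c) If a PAC-MDP learner exists, then a model-free PAC-MDP learner exists if and only if $k^-_\alpha$ is polynomial. This remains true when clocks are allowed.*

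The positive statements rest on the following bounds, which hold for every class, clipped or not.

**Theorem 2** *Let $M$ be realizable by $F$ within $\alpha=\epsilon/(48H^2)$. Ledger Q-learning uses*
$$O\!\left(k^+_\alpha\,k_\mu\,B^2(\ell+B)\,H^6/\epsilon^2\right)$$
*bits. With probability at least $1-\delta$, it makes*
$$O\!\left(d_\alpha\,k^+_\alpha\,B\,H^8\ln(2/\delta)/\epsilon^3\right)$$
*mistakes. Here $B=O(\ln(2N_\alpha H/(\epsilon\delta)))$ and $\mu=\Theta(\alpha/B)$.*

### 5.1. Space and Computational Complexity

An entry consists of a description, a level, and at most three multiples of $\alpha$, since $y_t$ can be stored as the pair $(\bar r_t,V(s_{t+1}))$. It takes $O(\ell+B)$ bits. Between timesteps the algorithm holds $O(mJk_\mu)$ entries, including the unfinished sample. As $J=\Theta(B)$, the space bound of Theorem 2 follows.

The computation enumerates $G$, so it is not efficient in general. It does not, however, hide a large table. An attempted update need only remember its $m$ multipliers and $m$ doubling counts, from which any single weight or credit can be recomputed.

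It remains to show that overflow is unlikely. We first count epochs.

**Lemma 1** *There are at most $d_\alpha\le N$ successful updates.*

**Proof:** Suppose an update returns $(x,u)$. The sample that supplied this pair was inserted, so $u>\theta$. Hence some hypothesis $f$, feasible at that time, has $f(x)\ge u$. Every hypothesis $f'$ that is feasible afterwards has $f'(x)\le u-\alpha$. The pairs $(x,f)$ from successive updates therefore form an $\alpha$-ladder. □

**Lemma 2** *Overflow has probability at most $6N\rho$.*

**Proof:** Regard the sample ledger of each epoch as a separate ledger. There are then at most $N+2\le3N$ ledgers. Each receives at most $mN$ entries, because every inserted sample covers a hypothesis covered fewer than $m$ times before. Fix one ledger. With probability at least $1-mN2^{-J}\ge1-\rho$, no entry receives level $J$.

For $g\in G$ and $j<J$, call an entry *$(g,j)$-near* if its level is at least $j$ and $e(g)>-(j+1)\mu$. The function $e$ is fixed before the level is drawn. Successive $(g,j)$-near entries therefore have level above $j$ according to independent fair coins, and those that do cover $g$.

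By Hoeffding's bound, $4m$ fair coins give fewer than $m$ heads with probability at most $\exp(-m/2)$. Our parameters satisfy $\ln J\le m/4$ and $\ln(N/\rho)\le m/4$, so $JN\exp(-m/2)\le\rho$. Except with probability $\rho$, the following thus holds for all $g$, all $j<J$ and all times: if fewer than $m$ inserted entries of level above $j$ cover $g$, then fewer than $4m$ inserted entries are $(g,j)$-near.

Now consider the entries $e_1,\dots,e_n$ of level $j$ that are stored at some moment. Each $e_i$ is among the $m$ best entries covering some $g_i$. So fewer than $4m$ entries are $(g_i,j)$-near. Draw an edge from $i$ to $i'\ne i$ when $e_{i'}$ is $(g_i,j)$-near. By Fact 1, at least $n/(8m)$ indices have no edges among them. Any two of these satisfy
$$e_i(g_i)>-j\mu\ge e_i(g_{i'})+\mu .$$
They form an upper $\mu$-star in the constraint ledger, and a lower $\mu$-star in a sample ledger. Hence $n\le8mk_\mu$.

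Summing over the $J$ levels shows that this ledger overflows with probability at most $2\rho$. □

### 5.2. Sample Complexity

Since $G$ is maximal, it contains some $g^\circ$ with
$$|Q^*(s,a)-g^\circ(x(s,a))|\le2\alpha\quad\text{for all }(s,a).\tag{1}$$
Whenever $g^\circ$ is feasible, the estimates are nearly optimistic:
$$V(s)\ge V^*(s)-3\alpha\quad\text{for all }s.\tag{2}$$

The next lemma holds for an arbitrary batch.

**Lemma 3** *If an attempted update fails, then $\sum_{i=1}^m z_i<m\alpha$.*

**Proof:** The total weight starts at 1 and stays positive. A doubling adds less than 1 to it, and Step 3 changes it by at most $-\eta z_i$. So $\eta\sum_iz_i\le1+n$, where $n$ is the number of doublings.

A live hypothesis that has been doubled $j$ times has weight at least $2^j\rho/N$. It can be doubled again only if its weight is below 1. Each hypothesis therefore takes part in at most $B$ doublings.

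Step 1 did not stop the last iteration. So for each $h$ there is an $f_h$, live at the start of every iteration, with $f_h(x_h)>u_h-2\alpha$. In particular $f_h\in W_h$. If $f_h\notin W_i$, then
$$f_h(x_i)\le u_i-3\alpha<f_i(x_i)-\alpha .$$
Draw an edge from a doubling in iteration $h$ to another doubling in iteration $i$ whenever $f_h\in W_i$. Each doubling points to at most $B-1$ others, and a set of doublings with no edges yields an upper $\alpha$-star. By Fact 1, $n\le(2B-1)k^+_\alpha$. Consequently
$$\sum_iz_i\le 2Bk_\alpha^+/\eta=16Bk^+_\alpha H^2/\alpha<m\alpha.\qquad\square$$

**Lemma 4** *With probability at least $1-4N^2\rho$, the hypothesis $g^\circ$ is always feasible.*

**Proof:** Whether a sample is inserted, and what it covers, do not depend on $r_t$ or $s_{t+1}$. We may thus regard its level as drawn before that outcome.

Fix $g\in G$ and an epoch, and condition on a history in which $g^\circ$ is feasible when the epoch begins. Imagine running Steps 2 and 3 on the first $m$ samples covering $g$ as they arrive, skipping any sample with $W_i$ empty. An actual attempt on the batch of $g$ agrees with this process until it stops. Both $W_i$ and $w(W_i)$ are determined before the outcome of sample $i$.

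By Equations 1 and 2, the conditional mean of $y_i$ is at least $g^\circ(x_i)-5\alpha$. If $g^\circ\in W_i$, then $u_i<g^\circ(x_i)+3\alpha$, so the conditional mean of $z_i$ is at most $-\alpha$. Put $\lambda_i:=\eta z_i/w(W_i)$. Since $|\lambda_i|\le1/2$ and $w(W_i)\ge1$, we have, conditionally on the past,
$$E\Big[\frac1{1-\lambda_i}\Big]\le1+E[\lambda_i+2\lambda_i^2]\le1+\frac{\eta}{w(W_i)}\big(-\alpha+8\eta H^2\big)=1 .$$
The product of $1/(1-\lambda_i)$ over the samples with $g^\circ\in W_i$ is therefore a nonnegative supermartingale. By Ville's maximal inequality, it ever exceeds $1/(2\rho)$ with probability at most $2\rho$. Rounding multiplies a credit by at least $(1-1/(2m))^m\ge1/2$ in total. So $g^\circ$ stays live, except with probability $2\rho$.

If $g^\circ$ is live when an attempt returns $(x,u)$, then $g^\circ(x)\le u-2\alpha$. Because $J\mu=\alpha$, the new constraint does not cover $g^\circ$ at any level. A union bound over $N$ hypotheses and $N+1$ epochs completes the proof. □

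Define the *error* at time $t$ to be $E_t:=u_t-g^\circ(x_t)$.

**Lemma 5** *With probability at least $1-2N\rho$, either overflow occurs or at most $m(d_\alpha+1)$ timesteps have $E_t>\theta$.*

**Proof:** Assume there is no overflow. While $\texttt{LEARN}(g^\circ)$ is true, each timestep with $E_t>\theta$ adds a sample to the batch of $g^\circ$. By Lemma 1, it is enough to show that an attempt on this batch always succeeds.

Let $\xi_t:=r_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t)$. These are martingale differences, each confined to an interval of length $H$. Membership in the batch is decided before the outcome. By the Hoeffding–Azuma bound, the probability that a given epoch completes the batch of $g^\circ$ with $\sum\xi_t>m\alpha$ is at most $\exp(-2m\alpha^2/H^2)\le\rho$. Suppose this happens in none of the at most $2N$ epochs.

Let the batch be collected at times $t_1<\dots<t_m$. Let $E'_t$ be the error of the greedy action at $s_{t+1}$ under the current epoch's $Q$. It equals $E_{t+1}$ unless the epoch ends at time $t$. Equation 1 gives $V(s_{t+1})\le E'_t+V^*(s_{t+1})+2\alpha$. Applying it once more gives $y_t\le g^\circ(x_t)+\xi_t+\gamma E'_t+5\alpha$. Therefore
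$$z_i\ge E_{t_i}-\gamma E'_{t_i}-\xi_{t_i}-14\alpha .$$

Every sample in the batch has $E_{t_i}>\theta-\alpha$. For $i<m$, either $t_i+1=t_{i+1}$ or $E_{t_i+1}\le\theta$. In both cases $E'_{t_i}\le E_{t_{i+1}}+\alpha$. Also $E'_{t_m}\le H$. Summing,
$$\sum_i z_i\ \ge\ \frac1H\sum_iE_{t_i}-H-16m\alpha\ \ge\ 2m\alpha-H\ \ge\ m\alpha .$$
The second step uses $(\theta-\alpha)/H\ge18\alpha$. By Lemma 3, the attempt succeeds. □

**Proof of Theorem 2:** Only the mistake bound remains. Let $\mathcal B$ be the event that overflow occurs or that the conclusion of Lemma 4 or Lemma 5 fails. Then $\Pr(\mathcal B)\le12N^2\rho$. Write $\mathcal H_t$ for the history up to $s_t$. The process $\Pr(\mathcal B\mid\mathcal H_t)$ is a martingale. With probability at least $1-\delta/2$, it never exceeds $\epsilon/(4H^2)$.

Let $\Delta_t:=V^*(s_t)-Q^*(s_t,a_t)\in[0,H]$. Outside $\mathcal B$, Equations 1 and 2 give $\Delta_t\le E_t+5\alpha$. When $E_t\le\theta$, this is at most $24\alpha H=\epsilon/(2H)$.

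Let $I_t$ indicate that $t$ is one of the first $m(d_\alpha+1)$ timesteps with $E_t>\theta$, and put $Y_t:=E[\sum_{i\ge0}\gamma^iI_{t+i}\mid\mathcal H_t]$. Telescoping the Bellman equation yields
$$V^*(s_t)-V^{\mathcal A_t}(s_t)=E\Big[\sum_{i\ge0}\gamma^i\Delta_{t+i}\,\Big|\,\mathcal H_t\Big]\le\frac\epsilon2+HY_t+H^2\Pr(\mathcal B\mid\mathcal H_t).$$
With probability at least $1-\delta/2$, then, every mistake has $Y_t>\epsilon/(4H)$.

From any stopping time on, the conditional expectation of $\sum_tY_t$ is at most $Hm(d_\alpha+1)$. The expected number of remaining timesteps with $Y_t>\epsilon/(4H)$ is thus at most $\Lambda:=4H^2m(d_\alpha+1)/\epsilon$. By Markov's inequality, each further block of $\lceil2\Lambda\rceil$ such timesteps is completed with conditional probability at most $1/2$. With probability at least $1-\delta/2$, there are at most $\lceil2\Lambda\rceil\lceil\log_2(2/\delta)\rceil$ of them. Substituting for $m$ gives the bound. □

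### 5.3. Lower Bounds

Throughout this section $0<\alpha\le1/4$ is arbitrary, and the parameters are those of $F$. Each assumed guarantee is required to hold with probability at least $3/4$ in every finite two-action MDP realizable by $\bar F$.

**Theorem 3** *Let $\epsilon\le\alpha/40$, with $\gamma$ arbitrary.*

*(a) If a $b$-bit learner makes finitely many mistakes, then $b\ge(k_\alpha-2)/6$ and $b\ge\sqrt{\log_2N_\alpha}$.*

*(b) Let $4\le k\le k_\alpha$. If a $b$-bit learner with a clock makes at most $n$ mistakes in the first $2k(2n+1)$ timesteps, then $(2n+1)(b+\ln(k+1))\ge k$.*

Part (a) holds however large the sample complexity is allowed to be. Part (b) shows that the obstacle persists with a clock and a finite lifetime. To compare our algorithm with learners that have unlimited memory, we also need the following.

**Theorem 4** *Let $L\ge1$ be an integer with $L-1\le H/2$, and let $\epsilon\le\alpha/(40L)$. If some learner makes at most $n$ mistakes, then $\log_2N_\alpha\le(n+1)^2$. If also $2^L\ge8(n+1)$, then $d_\alpha\le10n+1$.*

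We prove Theorem 3(a) here and the other statements in the Appendix.

All the constructions follow one recipe. Put $v:=H/2$ and $\beta:=\alpha/4\le1/16$. We choose the transitions and a target function $Q^*$ with values in $[v-\beta,v]$. The rewards are then bits with means
$$R(s,a):=Q^*(s,a)-\gamma E\big[\max_{a'}Q^*(s',a')\big]\in[\tfrac12-\beta,\tfrac12+\beta].\tag{3}$$
The target satisfies the Bellman equation, so it is the optimal Q-function.

A *trial on $(x,q)$* is a state with two actions, *go* and *quit*. It is *good* under $f$ if $f(x)\ge q+\beta$, and *bad* if $f(x)\le q$. We only use trials that are one or the other. The action *go* has description $(x,\,v-\beta-q,\,v-\beta,\,v)$, so its value is $v$ in a good trial and $v-\beta$ in a bad one. The action *quit* has the known value $v-3\beta/4$, obtained by setting $\mathrm{lo}=\mathrm{hi}$.

The learner *leans good* if it chooses *go* with probability above $1/2$. Otherwise it *leans bad*. A wrong lean loses at least $\beta/8>\epsilon$ in expectation, so it is a mistake.

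**Lemma 6** *There is a binary tree with at least $2^{\sqrt{\log_2N_\alpha}}$ leaves, whose internal nodes are trials and whose leaves are members of $F$, such that each node is bad under all leaves of one subtree and good under all leaves of the other.*

The proof is in the Appendix.

**Proof of Theorem 3(a):** We begin with the entropy. For each leaf $f$ of the tree, form the MDP realized by $f$ whose next state is uniform over the trials on the path to $f$. Some memory value must lean correctly on all of these trials. Otherwise each timestep would be a mistake with conditional probability bounded away from zero. Two leaves disagree at their last common ancestor, so they need different memory values. Hence $2^b$ is at least the number of leaves.

Next take an $\alpha$-star of length $k=k_\alpha$, which we may assume is at least 3. Let trial $i$ be on $(x_i,q_i)$, where $q_i=f_i(x_i)$ for a lower star and $q_i=f_i(x_i)-\alpha$ for an upper star. Trial $i$ has one answer under all $f_j$ with $j\ne i$, which we call the *usual* answer. It has the other answer under $f_i$.

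For a memory value $\sigma$, let $D(\sigma)$ be the set of $i$ with the following property. If the learner starts from $\sigma$ and is shown trial $i$ repeatedly, it almost surely leans the usual way every time, whatever reward bits it receives.

Fix $I\subset\{1,\dots,k\}$ of size $a:=\lfloor k/3\rfloor$. Let $M_I$ draw every state uniformly from the trials in $I$, all with their usual answers. It is realized by $f_j$ for any $j\notin I$. In $M_I$ the learner's memory is a finite Markov chain. Call $\sigma$ *settled* if every memory value reachable from it, including itself, leans the usual way on all of $I$. Both reward bits always have positive probability, so a settled $\sigma$ has $I\subseteq D(\sigma)$.

From an unsettled value, a mistake follows within $2^b$ steps with probability bounded away from zero. A learner that never settles thus almost surely makes infinitely many mistakes. So there is a time $t_0$ by which the memory has settled with probability at least $2/3$.

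For $j\notin I$, let $M_{I,j}$ be realized by $f_j$. Its transitions are those of $M_I$, except that at each step it moves with probability $p$ to trial $j$, where it then stays. Before that move, its transition probabilities and reward means are within $p$ of those of $M_I$. For small enough $p>0$, the learner therefore settles before reaching trial $j$ with probability at least $1/2$. It then remains settled until it arrives.

Let $\Sigma$ be the memory on arrival. Its distribution does not depend on $j$, since trial $j$ has the same optimal value under $f_j$ for every $j$. If $j\in D(\Sigma)$, the learner errs forever in $M_{I,j}$. Hence $\Pr(j\in D(\Sigma))\le1/4$, and
$$E\,|D(\Sigma)\setminus I|\le(k-a)/4 .$$
Conditioning on $\Sigma$ being settled at most doubles this expectation. So some $\sigma$ satisfies
$$I\subseteq D(\sigma)\qquad\text{and}\qquad|D(\sigma)|\le(k+a)/2\le2k/3 .$$

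A set of size at most $2k/3$ contains at most a $(2/3)^a$ fraction of all the sets $I$. Therefore $2^b\ge(3/2)^a$, and $b\ge a/2\ge(k-2)/6$. □

### 5.4. Proof of the Main Result

**Proof of Theorem 1:** Run Ledger Q-learning on the clipped version of $H\cdot F_\ell$, with $c$, $\mathrm{lo}$ and $\mathrm{hi}$ rounded toward zero to multiples of the algorithm's $\alpha$. Descriptions then have $\ell+O(\log(H/\alpha))$ bits, and the MDP is realizable within $\alpha$. The parameters of this class at any scale $\alpha'$ are at most those of $F_\ell$ at scale $\alpha'/H$.

By Theorem 2, the algorithm is always convergent. Suppose $\log N_\alpha$ is polynomial, so that $B$ and $1/\mu$ are too. Then the algorithm is model free if $k_\alpha$ is polynomial. It is PAC-MDP if $d_\alpha$ is polynomial, because $k^+_\alpha\le d_\alpha$.

Conversely, a convergent model-free learner makes $k_\alpha$ and $\log N_\alpha$ polynomial, by Theorem 3(a) with $\gamma=0$, $\epsilon=\alpha/40$ and $\delta=1/4$. This proves (a).

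Given a PAC-MDP learner, set $H=2L$, $\epsilon=\alpha/(40L)$ and $\delta=1/4$. Its mistake bound $n$ is polynomial in $L$, $\ell$ and $1/\alpha$. So some $L=O(\log(\ell/\alpha))$ satisfies $2^L\ge8(n+1)$. Scaling a class by $H$ cannot decrease its parameters, and Theorem 4 shows that $d_\alpha$ and $\log N_\alpha$ are polynomial.

Together with the first two paragraphs and (a), this gives (b) and the "if" direction of (c). The "only if" direction of (c) follows from Theorem 3(b). □

The condition in (c) can fail for a simple class. Let $X=\{0,1,2\}^K$, and consider the maximum of $K$ small lookup tables,
$$f(x)=\max_{i\le K}\phi_i(x_i),\qquad\phi_i:\{0,1,2\}\to[0,H].$$

**Corollary 1** *In the MDPs realizable by this class, with no clipping, polynomially many mistakes suffice. Yet for $\epsilon\le1/160$ and $\delta\le1/4$, every learner that makes finitely many mistakes with probability at least $1-\delta$ needs at least $(2^K-2)/6$ bits.*

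**Proof:** Assign each pair $(x,f)$ in a ladder to a table entry that attains $f(x)$. Along the pairs assigned to one entry, that entry falls by at least $\alpha$ each time. So $d_\alpha\le3K(H/\alpha+1)$. Also $\log N_\alpha\le3K\log(H/\alpha+1)$, and Theorem 2 gives the first claim.

For the second, take $\beta=1/16$. For $z\in\{0,1\}^K$, define $f_z$ by
$$\phi_i(z_i)=v-\beta,\qquad\phi_i(1-z_i)=v,\qquad\phi_i(2)=v-3\beta/4 .$$
On $\{0,1\}^K$, the function $f_z$ equals $v-\beta$ at $z$ and $v$ elsewhere. Give *go* in trial $z$ the description $z$, and give *quit* the description $(2,\dots,2)$. The star argument for Theorem 3(a) now applies unchanged, with $k=2^K$. □

All four combinations of the two resources occur.

| Class | Polynomial samples | Polynomial space |
|---|---|---|
| Parities of $\ell$ bits | yes | yes |
| Maximum of tables | yes | no |
| Thresholds on $\{1,\dots,2^\ell\}$ | no | yes |
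| Minimum of tables | no | no |

For parities, a star or ladder of length $n$ gives a matrix of rank at least $n-1$ over $\mathbb F_2$, so $n\le\ell+1$. Thresholds are totally ordered, so their star number is 1, but they form a ladder of length $2^\ell$. Minima of tables include all indicators of single points, which form an exponentially large upper star.

## 6. Related Work

For lookup tables, the bounds of Strehl et al. (2006) have been sharpened considerably while keeping the memory proportional to a Q-table (Jin et al., 2018; Zhang et al., 2021). Our batches, attempted updates and flags descend from Delayed Q-learning.

The closest results with generalization and unrestricted dynamics treat particular classes, namely state aggregation (Li, 2009; Dong et al., 2019) and Lipschitz functions (Pazis & Parr, 2013). Their bounds scale with a partition or cover of the descriptions. Wen and Van Roy (2017) handle arbitrary classes in deterministic systems. We take from them the idea of acting on the upper envelope of the functions that satisfy stored constraints.

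With stochastic transitions, realizability alone can require exponentially many samples even for linear classes (Weisz et al., 2021). General guarantees therefore add conditions that tie the class to the dynamics (Jiang et al., 2017; Wang et al., 2020). Under such a condition, Kong et al. (2021) subsample the data online. Sun et al. (2019) separate model-based from model-free learning by restricting what the learner observes, rather than what it stores. None of these works characterizes memory.

The star number is due to Hanneke and Yang (2015), who also relate it to the compression of version spaces without noise. Our stars are one-sided, real-valued variants of theirs. Our ladder is a one-sided variant of the eluder dimension (Russo & Van Roy, 2013). Li et al. (2022) compare the original notions.

Hellman and Cover (1970) showed that finite memory limits the accuracy of hypothesis tests, and Theorem 3(a) builds on that phenomenon. The proof of Theorem 3(b) adapts the hide-and-seek argument of Shamir (2014). In supervised learning, Gonen et al. (2020) characterize bounded-memory learnability in a range of parameters by a different quantity, the statistical query dimension.

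Several other tools are borrowed. Weight doubling comes from Winnow (Littlestone, 1988) and online set cover (Alon et al., 2009), and the credits are test martingales in the sense of Ville (1939). The ledger combines random-rank sketches (Cohen, 1997) with noisy thresholds like those of the sparse vector technique (Dwork & Roth, 2014). Lemma 6 is a sup-norm version of the separating trees of Mendelson and Vershynin (2003).

## 7. Conclusion

We showed that the star number and the metric entropy govern the memory needed for PAC reinforcement learning with generalization. One algorithm achieves polynomial space and polynomial sample complexity whenever each can be achieved at all.

Three limitations remain. The general lower bounds use clipping, so for an unclipped class our conditions are only shown to be sufficient. The polynomials are not tight, and on a lookup table they are worse than those of Delayed Q-learning. Finally, the algorithm enumerates its hypotheses, and we do not know which classes also admit polynomial computation per timestep.

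## Appendix: Proofs of Lemma 6 and Theorems 3(b) and 4

Below, a *waiting state* is one in which both actions have the known value $v$ and the same effect.

**Proof of Lemma 6:** Assume $N_\alpha\ge2$, and put $c:=1/\sqrt{\log_2N_\alpha}\le1$. We show by induction that any set $P\subseteq F$ with pairwise distances above $\alpha$ supports a tree with at least $|P|^c$ leaves. The case $|P|=1$ is trivial.

Otherwise, choose $x$ at which two members of $P$ differ by more than $\alpha$. Let $q_0$ be a median of the values at $x$. Some value is more than $2\beta$ away from $q_0$, and by symmetry we may assume it is above. Let $p_r$ be the fraction of $P$ with $f(x)>q_0+r\beta$. Then
$$1\le\log_2\frac1{p_0}\le\log_2\frac1{p_1}\le\log_2\frac1{p_2}\le\frac1{c^2}.$$
So $p_{r+1}^c\ge p_r$ for some $r\in\{0,1\}$.

Place the trial on $(x,q_0+r\beta)$ at the root. Recurse on the members with $f(x)\le q_0+r\beta$, and on those with $f(x)>q_0+(r+1)\beta$. Both sets are nonempty. The number of leaves is at least
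$$|P|^c\big((1-p_r)^c+p_{r+1}^c\big)\ge|P|^c.\qquad\square$$

**Proof of Theorem 3(b):** Take the $k$ trials of a star, as in the proof of part (a). Arrange them in a deterministic cycle, with a waiting state before each. Let $M_i$ be the MDP realized by $f_i$. Let $M_0$ be the reference MDP in which every trial has its usual answer; it need not be realizable. Write $P_i$ for probabilities in $M_i$. A *round* is one pass through the cycle.

The *message* of a round is the memory at its end, together with the first trial, if any, at which the learner leaned the unusual way. It has entropy at most $b+\ln(k+1)$ nats. Let $\mathrm{KL}_i$ be the relative entropy of the first $2n+1$ messages under $P_0$ with respect to $P_i$.

Let $A_i$ be the event that most of these messages name trial $i$. Every round without a mistake in $M_i$ names $i$, so $P_i(A_i)\ge3/4$. The events $A_i$ are disjoint. The average of $P_i(A_i)-P_0(A_i)$ is therefore at least $3/4-1/k\ge1/2$. The inequalities of Pinsker and Jensen give
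$$\sum_i\mathrm{KL}_i\ge k/2.\tag{4}$$

For an upper bound, fix a round and condition on the earlier messages, which determine the starting memory. Draw in advance the pair $Z_i$ of reward bits for the $i$th waiting state and for *go* in trial $i$. The $Z_i$ are independent. The message $W$ is a randomized function of them, and this function is the same in all the MDPs.

Passing from $M_0$ to $M_i$ changes only the law of $Z_i$. By Equation 3, the likelihood ratio $\lambda(Z_i)$ lies between $(6/7)^2$ and $(8/7)^2$, and hence in $[1/2,3/2]$. Thus
$$\frac{P_i(W=w)}{P_0(W=w)}=1+\psi_i(w),\qquad\psi_i(w):=E_0[\lambda(Z_i)\mid W=w]-1 .$$
Here $|\psi_i|\le1/2$ and $E_0\psi_i=0$. Also, $|\psi_i(w)|$ is at most the total variation distance, under $P_0$, between the law of $Z_i$ given $W=w$ and its unconditional law. Using $-\ln(1+\psi)\le-\psi+\psi^2$ and then Pinsker's inequality,
$$E_0[-\ln(1+\psi_i)]\le E_0[\psi_i^2]\le\tfrac12 I_0(Z_i;W),$$
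where $I_0$ is mutual information under $P_0$.

By independence, $\sum_iI_0(Z_i;W)$ is at most the entropy of $W$. The chain rule over rounds now gives
$$\sum_i\mathrm{KL}_i\le(2n+1)(b+\ln(k+1))/2 .$$
Comparing this with Equation 4 proves the claim. □

**Proof of Theorem 4:** Part 1 sets up the environments. Part 2 bounds the entropy, and Part 3 bounds the ladder number.

*Part 1.* A *trial of depth $L$* on $(x,q)$ is a chain of $L$ states. The action *go* advances along the chain and leaves it from the last state. The action *quit* leaves it at once. Put
$$\tau:=\frac\beta{4L},\qquad D_L:=\beta,\qquad D_h:=\gamma(D_{h+1}-\tau)\quad(h<L).$$
Each backward step of this recursion subtracts at most $\beta/H+\tau$. Since $L-1\le H/2$, we get $2\tau\le D_h\le\beta$ for all $h$.

At the $h$th state, *quit* has the known value $v-\beta+\tau$. The action *go* has description $(x,\,v-\beta-q,\,v-\beta,\,v-\beta+D_h)$. Its value is $v-\beta+D_h$ if the trial is good, and $v-\beta$ if it is bad. A wrong lean loses at least $\tau/2>\epsilon$. Depth 1 recovers the earlier trials.

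A *script* is a finite sequence of trials. Each is preceded by a waiting state that is left with probability $p$ per step, and the script ends in an absorbing waiting state. States are named by their position only. By Equation 3 and the recursion for $D_h$, the only reward within a trial whose law depends on the answer is that of *go* at the last state.

The reward mean in a waiting state is within $p$ of $1/2$. In the *ideal* version of a script, we replace it by exactly $1/2$. The relative entropy between the two versions is $O(p^2)$ per waiting step, and there are $1/p$ such steps per trial in expectation. Their total variation distance therefore tends to zero with $p$. So in every ideal script, the learner leans wrongly at most $n$ times with probability at least $2/3$. From now on, all scripts are ideal.

*Part 2.* For each leaf $f$ of the tree in Lemma 6, take the script realized by $f$ that presents each node on the path to $f$, in order, as $2n+1$ trials of depth 1.

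Define a reference process that starts at the root. It pays for *go* as if the learner's current lean were correct. After $2n+1$ trials at a node, it moves to the child favored by most of the leans.

Consider a history of the script for $f$ that has at most $n$ wrong leans. On this history, the reference process follows the path to $f$. The two probabilities differ only at wrong leans, each time by a factor of at most 2. The reference process thus reaches $f$ with probability at least $\frac23 2^{-n}$. There are consequently at most $2^{n+1}$ leaves, and $\log_2N_\alpha\le(n+1)^2$.

*Part 3.* Suppose there is an $\alpha$-ladder of length $d>10n+1$. For $i<d$, let *stage $i$* consist of $n+1$ trials of depth $L$ on $(x_i,f_i(x_i)-\alpha)$. It is good under $f_i$ and bad under every later $f_j$. Let $M_i$ be the script of stages $1,\dots,\min\{i,d-1\}$, realized by $f_i$.

All stages are bad in $M_d$. By averaging, some stage $i$ contains a wrong lean with probability at most
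$$\frac13+\frac n{d-1}\le\frac13+\frac1{10}.$$
The probability that the learner takes *go* $L$ times in a row in that stage, leaning bad each time, is at most $(n+1)2^{-L}\le1/8$.

So with probability at least $1-\frac13-\frac1{10}-\frac18>\frac13$, the learner leans bad throughout stage $i$ and never takes the final *go* of a trial in it. This event has the same probability in $M_i$, since the two scripts agree through stage $i$ except at those final actions. In $M_i$ the event contains at least $n+1$ wrong leans, which contradicts Part 1. □
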